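# EXACT CONDITIONS FOR TOTAL DUAL INTEGRALITY OF SUBMODULAR INEQUALITIES ON {0,±1}-VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujishige gave a sufficient condition for the system $a\cdot x\le f(a)$ $(a\in\mathcal D)$ to be totally dual integral (TDI), where $f$ is submodular on a sublattice $\mathcal D$ of $\{0,\pm1\}^E$. We replace it by necessary and sufficient conditions. The system is TDI if and only if, at every solution, the tight rows have the same rank modulo 2 as over the reals. It is box-TDI if and only if $f$ satisfies an exchange inequality that replaces four rows by at most six. When $\mathcal D$ and a rational $f$ are listed explicitly, the box-TDI property can be tested in polynomial time, whereas testing the TDI property is co-NP-complete.

## 1. INTRODUCTION

This paper concerns linear inequalities whose coefficient vectors form a lattice of $\{0,\pm1\}$-vectors and whose right-hand side is submodular. Fujishige [7] characterized the consistency of such a system and proved its total dual integrality under an exchange condition (§).

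We determine exactly when the system is totally dual integral, with or without bounds on the variables (Theorem 4.2), and exactly which integral objectives have an integral optimal dual solution (Theorem 4.1). We then find a weakening of (§) that is equivalent to box total dual integrality (Theorem 5.1). Fujishige's theorem is a special case. Unless P = NP, no condition checkable in polynomial time characterizes total dual integrality itself (Theorem 6.1).

We also extend the consistency theorem to bounded variables and show that the system is always totally dual half-integral. These two results adapt known facts about two-lattice polyhedra. Earlier work is discussed in Section 7.

## 2. DEFINITIONS

Let $E$ be a nonempty finite set. Order $\{0,\pm1\}^E$ componentwise by $\preceq$, with componentwise maximum $\vee$ and minimum $\wedge$. Throughout, $\mathcal D$ is a nonempty sublattice and $f:\mathcal D\to\mathbb R$ is *submodular*, that is, $f(a)+f(b)\ge f(a\vee b)+f(a\wedge b)$. Members of $\mathcal D$ are called *rows*. We denote by $S(f)$ the system

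$$a\cdot x\le f(a)\qquad(a\in\mathcal D).\tag{2.1}$$

For $l\in(\mathbb R\cup\{-\infty\})^E$ and $u\in(\mathbb R\cup\{+\infty\})^E$ with $l\le u$, the system $S(f,l,u)$ consists of (2.1) and $l\le x\le u$. For $\lambda\in\mathbb R^{\mathcal D}$ write $\lambda\cdot f=\sum_a\lambda(a)f(a)$ and $\lambda(U)=\sum_{a\in U}\lambda(a)$. Each $c\in\mathbb R^E$ gives two problems.

Problem (P): maximize $c\cdot x$ subject to $S(f,l,u)$.

Problem (P\*): minimize $\lambda\cdot f+\beta\cdot u-\alpha\cdot l$ subject to

$$\sum_a\lambda(a)a+\beta-\alpha=c,\qquad\lambda,\alpha,\beta\ge0.$$

Variables belonging to infinite bounds are omitted. We use strict complementarity in the following form (see [16]): if $x^*$ is in the relative interior of the optimal face of (P), then some optimal solution of (P\*) is positive on exactly the inequalities tight at $x^*$.

The system is *totally dual integral* (TDI) if (P\*) has an integral optimal solution whenever $c$ is integral and (P) has an optimal solution. We call $S(f)$ *box-TDI* if $S(f,l,u)$ is TDI for all $l,u$.

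A *conflict* is a quadruple $(a,b,e,g)$ with $a,b\in\mathcal D$ and $e,g\in E$ such that

$$a\succeq b,\qquad a(e)=1,\quad b(e)=-1,\qquad a(g)=b(g)\ne0.$$

Theorem 4.2 of [7] states that $S(f)$ is TDI under the following condition.

**(§)** For each conflict $(a,b,e,g)$, let $w$ be the incidence vector of the set of coordinates at which $a=1$ and $b=-1$. Then $a-w,\ b+w\in\mathcal D$ and $f(a-w)+f(b+w)\le f(a)+f(b)$.

We next attach a graph to each sublattice $L\subseteq\mathcal D$. Adjoin a dummy coordinate $r$ at which every row is $0$. For $e\in E\cup\{r\}$ put

$$A_e=\{a\in L\mid a(e)\ge0\},\qquad B_e=\{a\in L\mid a(e)=1\}.$$

In particular, $A_r=L$ and $B_r=\emptyset$. Let $V(L)$ be the collection of distinct sets obtained in this way. For $F\subseteq E$, the graph $G(L,F)$ has vertex set $V(L)$ and, for each $e\in F\cup\{r\}$, an edge $e$ joining $A_e$ and $B_e$. A loop counts as an odd cycle. Let $M(L,F)$ be the matrix with rows $a|_F$ $(a\in L)$.

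For a solution $x$ of $S(f,l,u)$ define

$$\mathcal D(x)=\{a\in\mathcal D\mid a\cdot x=f(a)\},\qquad E(x)=\{e\in E\mid l(e)<x(e)<u(e)\}.$$

Since $a+b=(a\vee b)+(a\wedge b)$, submodularity makes $\mathcal D(x)$ a sublattice, possibly empty. We write $G(x)=G(\mathcal D(x),E(x))$ and $M(x)=M(\mathcal D(x),E(x))$.

Finally, $[\,\cdot\,]$ is 1 if the enclosed statement is true and 0 otherwise.

## 3. CONSISTENCY

Put $\sigma(w)=\inf\{w\cdot x\mid l\le x\le u\}$. The next theorem says that two rows suffice to certify inconsistency, whatever the bounds.

**Theorem 3.1:** $S(f,l,u)$ is consistent if and only if

$$f(a)+f(b)\ge\sigma(a+b)\quad\text{for all }a,b\in\mathcal D\text{ with }a\succeq b.\tag{3.1}$$

(Proof) "Only if" part: Add the inequalities of $a$ and $b$.

"If" part: Suppose the system is inconsistent. Its coefficients are integral, so the multipliers in the Farkas lemma can be taken integral. Hence there are rows $a_1,\dots,a_m$, not necessarily distinct, with

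$$\sum_i f(a_i)<\sigma\Big(\sum_i a_i\Big).\tag{3.2}$$

Replacing two incomparable rows by their join and meet preserves (3.2) and increases $\sum_i(\sum_e a_i(e))^2$. We may therefore assume $a_1\preceq\dots\preceq a_m$.

Put $i'=m+1-i$ and $w_i=a_i+a_{i'}$. If the sequence $a_1(e),\dots,a_m(e)$ has $p$ entries $-1$ and $q$ entries $1$, then

$$w_i(e)=([i\le q]-[i\le p])+([i'\le q]-[i'\le p]).$$

Thus no two of the $w_i$ have opposite signs at any coordinate, and $\sigma$ is additive on them. By (3.1),

$$2\sigma\Big(\sum_i a_i\Big)=\sum_i\sigma(w_i)\le2\sum_i f(a_i),$$

contrary to (3.2). Q.E.D.

Without bounds, (3.1) is vacuous unless $b=-a$ and $a$ is a $\{0,1\}$-vector. This gives Theorem 3.1 of [7].

## 4. TOTAL DUAL INTEGRALITY

Condition (§) is not assumed in either of the following theorems.

**Theorem 4.1:** Let $c$ be integral, suppose (P) has an optimal solution, and let $x^*$ be in the relative interior of the optimal face. Then (P\*) has a half-integral optimal solution. Moreover, the following are equivalent.

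(i) (P\*) has an integral optimal solution.

(ii) (P\*) has a rational optimal solution with odd denominators.

(iii) The restriction of $c$ to $E(x^*)$ is congruent modulo 2 to a sum of rows of $M(x^*)$.

**Theorem 4.2:** The following are equivalent.

(i) $S(f,l,u)$ is TDI.

(ii) For every solution $x$, the matrix $M(x)$ has the same rank over $GF(2)$ as over $\mathbb R$.

(iii) For every solution $x$, the graph $G(x)$ has at most one nonbipartite component.

The proofs rest on three lemmas about a fixed sublattice $L\subseteq\mathcal D$. A *potential* is a function $\pi:V(L)\to\mathbb R$ with $\pi(\emptyset)+\pi(L)=0$. It is *monotone* if $U\subseteq U'$ implies $\pi(U)\le\pi(U')$. Put $\partial\pi(e)=\pi(A_e)+\pi(B_e)$ for $e\in E$.

Each $\lambda\in\mathbb R^L$ defines a potential

$$\pi_\lambda(U)=\lambda(U)-\tfrac12\lambda(L).$$

It is monotone if $\lambda\ge0$, and strictly monotone if all entries of $\lambda$ are positive. From $a(e)=[a\in A_e]+[a\in B_e]-1$ we obtain

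$$\partial\pi_\lambda=\sum_a\lambda(a)a.\tag{4.1}$$

We also have

$$\pi_\lambda(A_e)-\pi_\lambda(B_e)=\lambda(\{a\in L\mid a(e)=0\}).\tag{4.2}$$

**Lemma 4.3:** Let $\pi$ be a monotone potential.

(a) Exactly one nonnegative vector supported on a chain of $L$ has potential $\pi$. Denote it by $\lambda^\pi$.

(b) Each entry of $\lambda^\pi$ is a sum of differences of values of $\pi$.

(c) If $\lambda\ge0$ has potential $\pi$, then $\lambda^\pi\cdot f\le\lambda\cdot f$.

(Proof) We may assume $L\ne\emptyset$. A set $U\in V(L)$ contains $a\wedge b$ exactly when it contains both $a$ and $b$. It contains $a\vee b$ exactly when it contains at least one of them. Consequently a nonempty $U$ has a least element $m_U$, and $m_U\in U'$ if and only if $U\subseteq U'$.

For $\pi(\emptyset)\le t<\pi(L)$, let $a_t$ be the join of all $m_U$ with $\pi(U)>t$. Monotonicity gives

$$a_t\in U\iff\pi(U)>t\qquad(U\in V(L)).\tag{4.3}$$

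A row of $L$ is determined by the members of $V(L)$ containing it, so (4.3) characterizes $a_t$. The rows $a_t$ form a chain, and $a_t$ is constant between consecutive values of $\pi$.

Let $\lambda^\pi(a)$ be the length of $\{t\mid a_t=a\}$. Then (b) holds. Also $\lambda^\pi(U)=\pi(U)-\pi(\emptyset)$ and $\lambda^\pi(L)=-2\pi(\emptyset)$, so $\lambda^\pi$ has potential $\pi$.

For uniqueness, let $\lambda\ge0$ have potential $\pi$ and support $d_1\succ\dots\succ d_k$. Put $t_j=\pi(\emptyset)+\sum_{i\le j}\lambda(d_i)$. Each $U$ meets the support in an initial segment, so $d_j$ satisfies (4.3) for $t_{j-1}\le t<t_j$. Hence $\lambda=\lambda^\pi$.

For (c), consider the compact set of all $\mu\ge0$ with $\pi_\mu=\pi$ and $\mu\cdot f\le\lambda\cdot f$. Choose $\mu$ in it maximizing $\sum_a\mu(a)(\sum_e a(e))^2$. Moving equal weight from two incomparable rows to their join and meet would stay in the set and increase this sum. So the support of $\mu$ is a chain, and $\mu=\lambda^\pi$. Q.E.D.

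For $0\le\theta<\frac12$, define a rounding $\rho_\theta:\mathbb R\to\frac12\mathbb Z$ as follows. If $t$ is at distance at most $\theta$ from an integer, $\rho_\theta(t)$ is that integer. Otherwise $\rho_\theta(t)=\lfloor t\rfloor+\frac12$.

**Lemma 4.4:** Let $\pi$ be a monotone potential and put $\pi^\theta=\rho_\theta\circ\pi$.

(a) $\pi^\theta$ is a monotone potential. For each integer $k$, if $\partial\pi(e)\le k$ then $\partial\pi^\theta(e)\le k$, and likewise for $\ge$.

(b) $\lambda^\pi$ is a convex combination of the vectors $\lambda^{\pi^\theta}$.

(Proof) The function $\rho_\theta$ is nondecreasing and satisfies $\rho_\theta(k-t)=k-\rho_\theta(t)$ for integers $k$. Hence $s+t\le k$ implies $\rho_\theta(s)+\rho_\theta(t)\le k$, and similarly for $\ge$. This proves (a).

The mean of $\rho_\theta(t)$ over $\theta\in[0,\frac12)$ is $t$. Every upper level set of $\pi^\theta$ is one of $\pi$. By (4.3), all the vectors $\lambda^{\pi^\theta}$ are therefore supported on the support of $\lambda^\pi$. Their mean is supported on this chain and has potential $\pi$, so it equals $\lambda^\pi$. Q.E.D.

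Fix $F\subseteq E$, and let $K_1,\dots,K_k$ be the nonbipartite components of $G(L,F)$. Let $\Lambda$ be the group of integral combinations of the rows of $M(L,F)$. Let $\bar\Lambda$ be the group of integral vectors in its real row space.

**Lemma 4.5:** Let $\pi$ be a potential such that $w=\partial\pi|_F$ is integral.

(a) On each $K_i$, the values of $\pi$ lie all in $\mathbb Z$ or all in $\mathbb Z+\frac12$. We have $w\in\Lambda$ if and only if the same alternative holds on every $K_i$.

(b) $\bar\Lambda/\Lambda\cong(\mathbb Z/2\mathbb Z)^{\max(k-1,0)}$. The real rank of $M(L,F)$ exceeds its rank over $GF(2)$ by $\max(k-1,0)$.

(Proof) Let $\mathbf 1$ be the all-one vector on $L$. Any potential becomes monotone after adding $N\pi_{\mathbf 1}$ for a large integer $N$. Apply Lemma 4.3 and subtract $N\mathbf 1$. This shows that every potential has the form $\pi_\lambda$, with $\lambda$ integral if the values of the potential are congruent modulo 1. Conversely, an integral $\lambda$ gives congruent values. By (4.1), the row space consists of all vectors $\partial\pi|_F$, and $\Lambda$ consists of those arising from potentials with congruent values.

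Now let $w=\partial\pi|_F$ be integral. If $U$ lies on an odd cycle, then $2\pi(U)$ is an alternating sum of the edge sums around that cycle. These sums are integers determined by $w$, the sum on $r$ being $0$. Propagating along edges, we find that $w$ determines $\pi$ on $K_i$, and that $2\pi$ is integral there with a constant parity $\tau_i(w)$.

If $w\in\Lambda$, all the $\tau_i(w)$ therefore agree. Conversely, suppose they all equal $\gamma\in\{0,1\}$. On each bipartite component, add a constant to $\pi$ on one side and subtract it on the other. This preserves every edge sum, including that on $r$. Choose the constant so that one value, and hence every value, on the component is congruent to $\gamma/2$ modulo 1. All values are then congruent, so $w\in\Lambda$. This proves (a).

The homomorphism $\tau:\bar\Lambda\to(\mathbb Z/2\mathbb Z)^k$ is onto. To see this, put $\pi=\frac12$ on any chosen $K_i$'s and $\pi=0$ elsewhere, and then reset $\pi(\emptyset)$ to $-\pi(L)$. By (a), $\Lambda$ is the inverse image of the constant vectors, which gives the isomorphism. Thus exactly $\max(k-1,0)$ nonzero entries of the Smith normal form of $M(L,F)$ equal 2, and the others equal 1. The rank formula follows. Q.E.D.

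(Proof of Theorem 4.1) Put $L=\mathcal D(x^*)$ and $F=E(x^*)$. By complementary slackness, $\lambda\ge0$ extends to an optimal solution of (P\*) if and only if it is supported on $L$ and $\pi=\pi_\lambda$ satisfies

$$\partial\pi(e)\ge c(e)\ \text{ if }x^*(e)<u(e),\qquad\partial\pi(e)\le c(e)\ \text{ if }x^*(e)>l(e).\tag{4.4}$$

We may then take $\beta$ and $\alpha$ to be the positive and negative parts of $c-\partial\pi$. By Lemma 4.4, rounding preserves (4.4). By Lemma 4.3(b), each $\lambda^{\pi^\theta}$ therefore gives a half-integral optimal solution.

Clearly (i) implies (ii). Under (ii), multiply the equation $c|_F=\sum_a\lambda(a)a|_F$ by an odd common denominator to obtain (iii).

Assume (iii). Then $c|_F=w+2w'$ with $w\in\Lambda$ and $w'$ integral. By (4.4), $c|_F\in\bar\Lambda$, so $w'\in\bar\Lambda$. Lemma 4.5(b) gives $2w'\in\Lambda$, and hence $c|_F\in\Lambda$.

Let $\pi$ be the potential of a strictly complementary optimal solution. It is strictly monotone, and the inequalities of (4.4) with $e\notin F$ are strict. On each bipartite component of $G(x^*)$, add a small constant on one side and subtract it on the other. This preserves monotonicity, (4.4) and the sum on $r$. We choose the constants so that no value on a bipartite component lies in $\frac12\mathbb Z$.

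By Lemma 4.5(a), $\pi$ now either takes no value in $\mathbb Z$ or takes no value in $\mathbb Z+\frac12$. In the first case, all values of $\pi^0$ lie in $\mathbb Z+\frac12$. In the second, all values of $\pi^\theta$ lie in $\mathbb Z$ when $\theta$ is close to $\frac12$. In both cases Lemma 4.3(b) gives an integral optimal solution. Q.E.D.

(Proof of Theorem 4.2) By Lemma 4.5(b), both (ii) and (iii) say that $\Lambda=\bar\Lambda$ for $M(x)$ at every solution $x$. If this holds, then condition (iii) of Theorem 4.1 always holds, because $c|_{E(x^*)}\in\bar\Lambda$. Hence the system is TDI.

Conversely, suppose $\Lambda\ne\bar\Lambda$ at $x$, and put $F=E(x)$. Choose $\lambda$ on $\mathcal D(x)$ such that $v=\sum_a\lambda(a)a$ has $v|_F\in\bar\Lambda\setminus\Lambda$. After adding a large integer to each entry, we may assume $\lambda\ge0$.

Put $c=v$ on $F$. Outside $F$, put $c(e)=\lceil v(e)\rceil$ if $x(e)=u(e)$, and $c(e)=\lfloor v(e)\rfloor$ otherwise. Then (4.4) holds with $x$ in place of $x^*$, so $x$ is optimal for $c$. An integral optimal solution of (P\*) would be complementary to $x$ and would give $c|_F\in\Lambda$. Hence none exists. Q.E.D.

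**Corollary 4.6:** If $f$ and the finite bounds are integral, every nonempty face of the solution set of $S(f,l,u)$ contains a half-integral point.

(Proof) A rational polyhedron is integral if every finite maximum of an integral objective over it is an integer [5]. By Theorem 4.1, this applies to twice the solution set. Q.E.D.

Integral points need not exist. For $\mathcal D=\{\pm1\}^2$ and $f(a)=(a(1)+a(2))/2$, the only solution is $(\frac12,\frac12)$.

## 5. BOX TOTAL DUAL INTEGRALITY

We weaken (§) as follows.

**(†)** For each conflict $(a,b,e,g)$ there are rows $d_1,\dots,d_n$, not necessarily distinct, with $n\le6$ and

$$\sum_i d_i=2a+2b,\qquad\sum_i f(d_i)\le2f(a)+2f(b),\tag{5.1}$$

such that the inequality is strict or some $d_i$ is zero at $e$ or at $g$.

Condition (§) gives (†) by taking two copies each of $a-w$ and $b+w$.

**Theorem 5.1:** The following are equivalent.

(i) $S(f)$ is box-TDI.

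(ii) $f$ satisfies (†).

(iii) There is no solution $x$ of $S(f)$ for which $M(\mathcal D(x),E)$ has two linearly independent columns with all entries in $\{\pm1\}$.

(Proof) We show that each of (i) and (ii) is equivalent to (iii).

(i) ⇒ (iii): Suppose columns $e,g$ violate (iii) at $x$. Use the bounds to fix every other variable at its value in $x$, and leave $e,g$ unbounded. Then $M(x)$ has rank 2 over $\mathbb R$ and rank 1 over $GF(2)$. By Theorem 4.2, this system is not TDI.

(iii) ⇒ (i): Suppose some $S(f,l,u)$ is not TDI. By Theorem 4.2, it has a solution $x$ such that $G(x)$ has odd cycles $C_1,C_2$ in different components. Put $L=\mathcal D(x)$.

Orient every edge $e$ from $B_e$ to $A_e$. Since $C_i$ is odd, it has a vertex $U_i$ that is both a head and a tail of edges of $C_i$. As $U_1\ne U_2$, we may number the cycles so that there is a row $b\in U_1\setminus U_2$. Choose $e$ on $C_1$ with $B_e=U_1$, and $g$ on $C_2$ with $A_g=U_2$. Then

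$$b(e)=1,\qquad b(g)=-1,$$

so $e$ and $g$ are distinct elements of $E$.

The edge $r$ joins $L$ to $\emptyset$, while $A_e$ and $B_g$ lie in different components. Thus $B_g\ne\emptyset$ or $A_e\ne L$. In the first case, let $a$ be the greatest element of $L$, so that $a(e)=a(g)=1$. Otherwise let $a$ be the least element, so that $a(e)=a(g)=-1$.

Maximize $(a+b)\cdot y$ over the solutions $y$ of $S(f)$, without bounds. The point $x$ is optimal, and so is the dual vector $\lambda_0$ with weight 1 on each of $a,b$. Take $x^*$ in the relative interior of the optimal face and a strictly complementary dual solution $\lambda$. Its support is $\mathcal D(x^*)$, and

$$\{a,b\}\subseteq\mathcal D(x^*)\subseteq L.$$

The potentials $\pi_\lambda$ and $\pi_{\lambda_0}$ on $V(L)$ have the same edge sums. They therefore agree on the odd cycles $C_1$ and $C_2$. By (4.2), $\lambda$ puts no weight on rows vanishing at $e$ or at $g$, because $\lambda_0$ puts none there.

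Thus columns $e,g$ of $M(\mathcal D(x^*),E)$ have all entries in $\{\pm1\}$. The rows $a,b$ show that these columns are independent, contrary to (iii).

(ii) ⇒ (iii): Suppose columns $e,g$ violate (iii) at $x$. Then the product $d(e)d(g)$ takes both values $\pm1$ on $\mathcal D(x)$. Choose two rows with different products. Their join is comparable with both, and its product differs from that of one of them. Hence, after interchanging $e$ and $g$ if necessary, there is a conflict $(a,b,e,g)$ with $a,b\in\mathcal D(x)$.

The rows supplied by (†) satisfy

$$\sum_i f(d_i)\ge\sum_i d_i\cdot x=2f(a)+2f(b).$$

So (5.1) holds with equality and every $d_i$ is tight. One of them is zero at $e$ or $g$, a contradiction.

(iii) ⇒ (ii): Fix a conflict $(a,b,e,g)$, and let $\lambda_0$ have weight 1 on each of $a,b$. Call $\lambda\ge0$ an *exchange* if

$$\sum_d\lambda(d)d=a+b,\qquad\lambda\cdot f\le\lambda_0\cdot f,$$

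and either the inequality is strict or the support of $\lambda$ contains a row vanishing at $e$ or $g$.

We first show that an exchange exists. If $\lambda_0$ is not optimal in (P\*) for $c=a+b$ without bounds, any cheaper feasible vector is an exchange. Otherwise, take $x^*$ in the relative interior of the optimal face of (P), and a strictly complementary $\lambda$. The support $\mathcal D(x^*)$ contains $a,b$, so columns $e,g$ are independent on it. By (iii), $\lambda$ is an exchange.

Replacing $\lambda$ by $(1-\varepsilon)\lambda_0+\varepsilon\lambda$ for a small $\varepsilon>0$, we may assume $\lambda(\mathcal D)\le3$. Let $\pi=\pi_\lambda$ on $V(\mathcal D)$. By Lemma 4.3(c), (4.1) and (4.2), $\lambda^\pi$ is also an exchange.

By Lemma 4.4, $\lambda^\pi$ is a convex combination, with positive coefficients, of half-integral vectors $\mu=\lambda^{\pi^\theta}$. Each satisfies

$$\sum_d\mu(d)d=a+b,\qquad\mu(\mathcal D)=2\rho_\theta(\pi(\mathcal D))\le3.$$

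If one of them costs less than $\lambda_0$, it is an exchange. Otherwise all of them, and $\lambda^\pi$, cost exactly $\lambda_0\cdot f$. Then $\lambda^\pi$ uses a row vanishing at $e$ or $g$, and so does some $\mu$.

In either case we have a half-integral exchange $\mu$ of total weight at most 3. Listing each row $d$ exactly $2\mu(d)$ times gives (†). Q.E.D.

If $f$ is rational, the point $x$ in (i) ⇒ (iii) can be chosen rational. The theorem therefore also holds for rational systems when only rational bounds are admitted.

The number six cannot be lowered, and (†) is strictly weaker than (§). Take $f=0$ on the chain

$$(-1,-1)\prec(0,-1)\prec(1,-1)\prec(1,1).$$

The only tight sets are $\mathcal D$ and $\{\pm(1,1)\}$, so (iii) holds. For $a=(1,1)$ and $b=(1,-1)$, condition (§) fails because $(1,0)\notin\mathcal D$. A list as in (†) must sum to $(4,0)$ and contain $(0,-1)$. The second coordinate makes $n$ even, and the first gives $4\le n-1$. Hence $n=6$.

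## 6. RECOGNITION

**Theorem 6.1:** Let $\mathcal D$ and the rational values of $f$ be listed explicitly.

(a) Whether $S(f)$ is box-TDI can be decided in polynomial time.

(b) Deciding whether $S(f)$ is TDI is co-NP-complete, even if $\mathcal D$ is a chain and $f=0$.

(Proof) For (a), check (†) by enumerating all conflicts and all lists of at most six rows.

The problem in (b) is in co-NP by Theorem 4.2(ii), since every nonempty face has a relative interior point of polynomial size.

For hardness we use the following problem, which is NP-complete [6]. Given a loopless digraph $H$ on a set $N$ and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

We may assume that $t_1$ is reachable from $s_1$. Adding all nonloop arcs into $s_1$ and out of $t_1$ does not change the answer, since neither path can use them. So we may assume that $H$ is strongly connected.

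*Construction.* Take new symbols $y_1,y_2$. Form a digraph $\hat H$ on the signed symbols $\pm v$ $(v\in N\cup\{y_1,y_2\})$. It has the arcs of $H$, the arcs

$$y_i\to s_i,\qquad t_i\to-y_i,\qquad-y_i\to y_i\qquad(i=1,2),$$

and the *mirror* $-q'\to-q$ of each of these arcs $q\to q'$. It is strongly connected. Hence we can construct in polynomial time a directed walk $q_0,\dots,q_m$ that uses every arc and has $q_m=-q_0$.

Let $E$ consist of the pairs $\{i,j\}$ with $q_i=-q_j$. Define

$$a_k(\{i,j\})=[i\ge k]+[j\ge k]-1\qquad(k=1,\dots,m).$$

Every index belongs to a pair, so $a_1\succ\dots\succ a_m$. Let $\mathcal D$ be this chain and let $f=0$.

The vertices of $G(\mathcal D,E)$ are the sets $U_i=\{a_k\mid k\le i\}$ for $0\le i\le m$, and the edge $\{i,j\}$ joins $U_i$ to $U_j$. The edge $r$ is parallel to $\{0,m\}$. Apart from this repeated edge, the graph is a disjoint union of complete bipartite graphs $\Gamma_v$, one for each symbol $v$. The two sides of $\Gamma_v$ are the occurrences of $v$ and of $-v$ in the walk, and both are nonempty.

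For a solution $x$, let $z_k=-a_k\cdot x$ be the slack of row $k$. Then $G(x)$ arises from $G(\mathcal D,E)$ by identifying $U_{k-1}$ with $U_k$ whenever $z_k>0$.

We next describe the possible slack vectors. By (4.1), $\sum_k\lambda(a_k)a_k=0$ exactly when $\pi_\lambda(U_i)=h(q_i)$ for some function $h$ with $h(-q)=-h(q)$. Also $\lambda(a_k)=\pi_\lambda(U_k)-\pi_\lambda(U_{k-1})$. A vector $z\ge0$ is thus a slack vector if and only if

$$\sum_k z_k\big(h(q_k)-h(q_{k-1})\big)=0\quad\text{for every such }h.\tag{6.1}$$

For each $k$, place flow $z_k$ on the arc $q_{k-1}\to q_k$ and another $z_k$ on its mirror. Call the total flow $\zeta$. For the function $h$ that equals $1$ at $q$, $-1$ at $-q$ and $0$ elsewhere, (6.1) is flow conservation at $q$. These functions span all the $h$. Hence (6.1) holds exactly when $\zeta$ is a circulation in $\hat H$.

*If the paths exist, the system is not TDI.* Extend the $i$-th path to a directed cycle by $t_i\to-y_i\to y_i\to s_i$. For each arc of these two cycles, choose one step $k$ traversing it and put $z_k=1$. Put $z_k=0$ for the other steps.

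Then (6.1) holds by telescoping, so $z$ is the slack vector of a solution $x$. The cycles use disjoint sets of symbols, so $\Gamma_{y_1}$ and $\Gamma_{y_2}$ lie in different components of $G(x)$. Each acquires a loop from the step $-y_i\to y_i$. By Theorem 4.2, the system is not TDI.

*If the system is not TDI, the paths exist.* Take a solution $x$ for which $G(x)$ has two nonbipartite components. Each is formed from whole graphs $\Gamma_v$, so the two use disjoint sets of symbols.

In each component, some identification joins symbols of opposite signs, since otherwise the signs would give a bipartition. Every arc of $\hat H$ joining opposite signs meets $\pm y_1$ or $\pm y_2$. Therefore one component uses $y_1$ but not $y_2$, and the other uses $y_2$ but not $y_1$. Moreover, for each $i$, some arc with positive flow meets $\pm y_i$.

Since $\zeta$ is a circulation, this arc lies on a directed cycle of arcs with positive flow. All symbols on the cycle belong to the component of $y_i$. The arc $-y_i\to y_i$ is the only arc entering $y_i$ and the only arc leaving $-y_i$, so the cycle contains it.

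No arc joins $N$ and $-N$. The rest of the cycle is therefore a path

$$y_i\to s_i\to\dots\to t_i\to-y_i$$

with inner vertices in $N$, or the mirror of such a path. The two components thus give disjoint paths from $s_i$ to $t_i$ in $H$. Q.E.D.

## 7. RELATION TO OTHER POLYHEDRA

**(a) Ternary Semimodular Polyhedra**

This is the name given in [7] to the solution sets of systems satisfying (§). The class includes intersections of submodular and supermodular polyhedra, generalized polymatroids and hybrid independence polyhedra. The proof in [7] uncrosses a dual solution until its support is totally unimodular, a method that also applies in the presence of bounds. Theorem 5.1 therefore marks the limit of that method.

Theorem 4.2 reaches further polyhedra. For example,

$$x_1+x_2+x_3\le0,\qquad x_1-x_3\le0$$

is TDI by Theorem 4.2 and is not box-TDI by Theorem 5.1. Its solution set is not ternary semimodular. Any description by $\{0,\pm1\}$-rows contains both facet rows, and (§) would then require the row $(1,0,0)$, although $x_1$ is unbounded above.

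Sufficient conditions for total dual integrality in related models are due to Schrijver [15], Qi [14], and Kashiwabara, Nakamura and Takabatake [11]. We do not settle the question raised in [7] of whether the theorem under (§) follows from Schrijver's framework.

**(b) Two-Lattice Polyhedra**

For fractional matroid matchings, where the coefficients are $0,1,2$, Vande Vate [17] proved primal half-integrality. Gijswijt and Pap [8] proved total dual half-integrality. Chang, Llewellyn and Vande Vate [2] proved a minimum cover theorem for two-lattice polyhedra. Theorem 3.1, Corollary 4.6 and the first assertion of Theorem 4.1 are counterparts of these results.

The observation that consecutive differences along a chain form the incidence matrix of a graph appears in [8], and it underlies $G(L,F)$. Lemma 4.3 is a form of Birkhoff's representation of distributive lattices and of the Lovász extension [12]. Half-integral rounding of inequalities in two variables is also familiar (see [10]). The contribution here is the exact integrality criteria of Theorems 4.1, 4.2 and 5.1, together with Theorem 6.1.

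**(c) General Systems**

In any TDI system with an integral matrix, the tight rows on each face generate all integral vectors in their span. Abdi, Cornuéjols, Guenin and Tunçel [1] show that this property is equivalent to total dual $p$-adicness for all primes $p$. Guenin and Tunçel [9] call such systems near-TDI. They note that near-TDI implies TDI for nondegenerate systems, but not in general. Theorem 4.2 proves the implication for all the systems considered here, including degenerate ones.

Chervet, Grappe and Robert [3] characterize box-TDI polyhedra by the maximal minors of face-defining matrices. For the present systems, Theorem 5.1 requires only two columns at a time.

For general systems, both recognition problems of Section 6 are co-NP-complete, as shown by Ding, Feng and Zang [4]. Pap [13] proved that testing total dual integrality remains hard for cones. In the present class the two problems have different complexities, unless P = NP.

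**Remarks:** The range of the coefficients cannot be enlarged to $\{-1,0,1,2\}$. Take $f=0$ on the chain $(1,-1)\prec(1,2)$. Every set of rows has the same rank modulo 2 as over the reals, but the only dual solution for $c=(1,0)$ is $(\frac23,\frac13)$. Thus Theorems 4.1 and 4.2 both fail for this range.
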